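\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\textup{\textbf{cova-error}}}
\newcommand{\Shrink}{\mathsf{Shrink}}
\newcommand{\fd}{\textsc{FrequentDirections}\xspace}
\newcommand{\dsfd}{\textsf{DS-FD}\xspace}
\newcommand{\fastdsfd}{\textsf{Fast-DS-FD}\xspace}
\newcommand{\aero}{\textsf{AeroSketch}\xspace}
\newcommand{\pfd}{\textsf{Pivot-FD}\xspace}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Optimal Matrix Sketching over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

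\begin{document}
\maketitle

\begin{abstract}
A matrix sketch replaces a stream of rows $A$ by a few rows $B$ with $B^\top B\approx A^\top A$. The main theorem of Yin et al.\ (PVLDB 2024) states that the last $N$ unit rows of a stream in $\mathbb{R}^d$ can be sketched with covariance error $4\eps N$ in the optimal space $O(d/\eps)$. With $\ell=\min(\lceil 1/\eps\rceil,d)$, it gives update time $O(d\ell+\ell^3)$ for a deterministic algorithm and $O(d\ell)$ for a randomized one. The last bound was left unproved. Later work reached $O((d/\eps)\log d)$ by randomized approximation of singular vectors.

We give a self-contained proof of about one page, with error $3\eps N$ and deterministic amortized update time $O(d\ell)$. The simplification is that the rows saved as snapshots need not be singular directions. The sign of one Schur complement says when to save a snapshot, and the Cauchy--Schwarz inequality shows that it is large enough. We also give short proofs of the upper and lower bounds for unnormalized and time-based windows.
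\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Algorithms with error $O(\eps N)$ and space $O(d/\eps)$ on a window of $N$ unit rows. Here $\ell=\min(\lceil1/\eps\rceil,d)$, and times are amortized. An asterisk marks a bound stated without proof.}
\label{tab:alg}
\smallskip
\begin{tabular}{lllll}
\toprule
Sketch & Update time & Deterministic & Restarts & Snapshots found by\\
\midrule
\dsfd~\cite{yin24} & $O(d\ell^2)$ & yes & yes & SVD\\
\fastdsfd~\cite{yin24} & $O(d\ell+\ell^3)$ & yes & yes & SVD of a Gram matrix\\
\quad probabilistic variant & $O(d\ell)$\,* & no & yes & Krylov methods\\
\aero~\cite{aero} & $O(\frac d\eps\log d)$ & no & no & power and subspace iteration\\
\midrule
\pfd (this paper) & $O(d\ell)$ & yes & no & one linear system\\
\bottomrule
\end{tabular}
\end{table}

Network monitors, sensors and online learning systems produce vectors faster than they can be stored. Matrix sketching keeps a small matrix whose covariance is close to that of the data. The standard deterministic method is \fd (FD)~\cite{liberty13,glpw16}. It guarantees $\|A^\top A-B^\top B\|_2\le\eps\|A\|_F^2$ with $O(d/\eps)$ space and $O(d/\eps)$ amortized time per row.

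Often only recent data matter. In the \emph{sliding window model} of Datar et al.~\cite{datar02}, the sketch must describe the last $N$ rows, so it must forget rows that it has already mixed with others.

Wei et al.~\cite{wei16} placed FD inside general sliding window frameworks and obtained space $O(\frac d\eps\log\frac1\eps)$ for unit rows. Yin et al.~\cite{yin24} removed the logarithm with \dsfd, a matrix version of the frequent items algorithm of Lee and Ting~\cite{lee06}. It moves each large singular direction out of the FD sketch and into a queue of timestamped \emph{snapshots}. Yao et al.~\cite{yao25} and Xian et al.~\cite{xian25} extended this design to matrix products, again finding snapshots by a singular value decomposition (SVD). The closest work to ours is \aero~\cite{aero}, which dispenses with the auxiliary sketch of \dsfd and approximates the large singular directions by randomized iteration. Table~\ref{tab:alg} compares the sketches.

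\header{Motivations.} The main theorem of~\cite{yin24}, Theorem~3.1 there, bounds error, space and update time. Its proof runs two sketches, restarts one every $N$ steps, and applies an FD guarantee to two prefixes of the stream. The faster update times need further algorithms. The $O(d\ell)$ bound comes with neither a specified algorithm nor a proof, as is noted in~\cite[Section~2.1.2]{aero}. To approach it, \aero uses the convergence theory of two randomized eigenvector methods, a doubling search for the number of large singular values, and snapshots that correct for inexact singular vectors. All of this serves to locate singular directions. \textbf{Can the whole theorem be proved without looking for large singular directions at all?}

\subsection{Our Contributions}

We show that it can, with an algorithm that we call \pfd.

\begin{itemize}
\item \textbf{A short proof of the main theorem.} Theorem~\ref{thm:main} gives error $3\eps N$, space $O(d/\eps)$ and amortized time $O(d\ell)$ for all $N$, $d$ and $0<\eps\le1$. It also covers \dsfd and \fastdsfd, while the deterministic \pfd takes the place of the unspecified probabilistic variant. Beyond the SVD, the proof uses only the Schur complement test and the Woodbury identity. It quotes no result on sketching.

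\item \textbf{The other window models.} The same two lemmas give the upper bounds of~\cite{yin24} for unnormalized and time-based windows. We obtain the lower bounds from rank-one blocks, without the packing of subspaces and the FD lower bound used there.
\end{itemize}

The new ingredient is the rule for making snapshots (Lemma~\ref{lem:step}). The accounting over a window (Lemma~\ref{lem:window}) is a compact form of known ideas. Adding up the losses of FD and taking a trace is Liberty's argument~\cite{liberty22}. That no auxiliary sketch is needed, and that the error consists of these losses and the residual at the start of the window, was observed in~\cite[Section~3.1.1]{aero}. Lee and Ting~\cite{lee06} count in a similar way for item frequencies.

\section{Preliminaries}

Throughout, $0<\eps\le1$, $k=\lceil1/\eps\rceil$ and $\ell=\min(k,d)$. The \emph{mass} of a row or matrix is its squared Frobenius norm, and $[X;Y]$ is $X$ stacked on $Y$. A matrix may have no rows, in which case its norms are zero. As in~\cite{yin24}, arithmetic is exact, a real number takes one word, and the SVD of an $O(\ell)\times d$ matrix takes $O(d\ell^2)$ time.

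We use two textbook facts~\cite{hj}. The \emph{Schur complement test} says that, for $K\succ0$,
\begin{equation}\label{eq:schur}
\begin{bmatrix}K&z\\ z^\top&c\end{bmatrix}\succ0
\quad\Longleftrightarrow\quad c-z^\top K^{-1}z>0 .
\end{equation}
The \emph{Woodbury identity} says that, if $H=K^{-1}$ and $K-XY^\top$ is invertible, then so is $I-Y^\top HX$, and
\begin{equation}\label{eq:woodbury}
(K-XY^\top)^{-1}=H+HX(I-Y^\top HX)^{-1}Y^\top H .
\end{equation}

\subsection{Problem Definition}

\begin{prob}[Matrix Sketching over a Sliding Window]
Rows $a_1,a_2,\ldots\in\mathbb{R}^{1\times d}$ arrive one at a time. At time $T$, let $s=\max(0,T-N)$ and $A_W=[a_{s+1};\dots;a_T]$. On request, return a matrix $B_W$ with at most $\ell$ rows such that
\[
\err(A_W,B_W):=\|A_W^\top A_W-B_W^\top B_W\|_2=O(\eps)\,\|A_W\|_F^2 .
\]
\end{prob}

In the \emph{normalized} model every row has mass $1$. In the \emph{sequence-based} model the masses lie in $[1,R]$. In the \emph{time-based} model they lie in $\{0\}\cup[1,R]$, where a zero row stands for an idle time step.

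\subsection{\fd}\label{sec:fd}

Let $D$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and right singular vectors $v_1,v_2,\ldots$, written as rows. The matrix $D'=\Shrink(D)$ consists of the rows $(\sigma_i^2-\sigma_k^2)^{1/2}v_i$ for which $\sigma_i>\sigma_k$.\footnote{For $k\le d$ this is the step $\mathsf{FD}_\ell$ of~\cite{yin24}. For $k>d$ it subtracts nothing, and we read $\mathsf{FD}_\ell$ in the same way: subtracting $\sigma_d^2$ would erase every stream when $d=1$.} It has at most $\ell$ rows, and $\|D'\|_2\le\|D\|_2$. FD appends rows to a buffer and shrinks it whenever it is full.

Call a symmetric matrix $\Delta$ \emph{flat} if
\begin{equation}\label{eq:flat}
0\preceq\Delta\preceq\frac{\tr\Delta}{k}\,I .
\end{equation}
The loss of a shrink, $D^\top D-D'^\top D'=\sum_i\min(\sigma_i^2,\sigma_k^2)\,v_i^\top v_i$, is flat, because its norm is $\sigma_k^2$ and its trace is at least $k\sigma_k^2$. A sum of flat matrices is flat, because~\eqref{eq:flat} is linear in $\Delta$.

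\section{Our Method}

This section treats the normalized model. Its two lemmas hold for rows of any mass and are reused later.

\header{Connection to dump snapshots.} An FD buffer $C$ cannot tell old rows from new ones. This is harmless as long as $\|C\|_2^2$ stays below a threshold $\theta\approx\eps N$, since the old rows then contribute little in any direction. \dsfd enforces the threshold by dumping every singular direction that reaches it, a device also used for distributed streams by Ghashami et al.~\cite{gpl14}. Each dump carries mass at least $\theta$, so a window contains few of them.

\header{Dumping without singular vectors.} The algorithms of~\cite{yin24,aero} remove a direction by projecting $C$ on the right. This leaves cross terms in $C^\top C$ unless the direction is an exact singular vector. Projecting on the left leaves none: if $u$ is any unit column vector, or zero, then $uu^\top$ is an orthogonal projection, so
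\begin{equation}\label{eq:pyth}
C^\top C=(C-ub)^\top(C-ub)+b^\top b,\qquad b=u^\top C .
\end{equation}
Hence any unit combination of the rows can be dumped exactly, and doing so cannot increase $\|C\|_2$. If a new row would bring $C$ to the threshold, we dump that row itself along with one such combination. The threshold is then respected automatically. It remains to choose $u$ so that the two dumped rows have mass at least $\theta$, and the vector computed in the test~\eqref{eq:schur} does this.

\subsection{Algorithm Description}

\header{Data structures.} \pfd keeps a residual matrix $C$ with at most $2\ell$ rows, the inverse $H=(\theta I-CC^\top)^{-1}$ of order at most $2\ell$, and a queue of snapshots. All three start empty.

\begin{algorithm}[h]
\caption{\pfd: \textsc{Update}$(a)$ at time $t$}\label{alg:update}
\DontPrintSemicolon
Delete the snapshots with timestamp at most $t-N$\;
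$y\gets HCa^\top$, \quad $p\gets\theta-\|a\|^2-aC^\top y$\;
\eIf{$p>0$}{
  $C\gets[C;a]$\;
}{
  $u\gets y/\|y\|$ (or $u\gets0$ if $y=0$), \quad $b\gets u^\top C$, \quad $C\gets C-ub$\;
  Add the snapshot $[a;b]$ to the queue with timestamp $t$\;
}
\lIf{$C$ has $2\ell$ rows}{$C\gets\Shrink(C)$}
Refresh $H$, from scratch after a shrink and by~\eqref{eq:woodbury} otherwise\;
\end{algorithm}

\header{Update algorithm.} In Algorithm~\ref{alg:update}, the pivot $p$ is positive exactly when $a$ fits below the threshold. Let $C_t$ be the residual after update $t$, with $C_0$ empty, and let $S_t$ be the matrix of rows dumped in that update, which may be empty.

\begin{lem}\label{lem:step}
For every stream and every $\theta>0$, Algorithm~\ref{alg:update} takes $O(d\ell)$ amortized time, and for all $t\ge1$:
\begin{itemize}
\item[\textup{(P1)}] $C_{t-1}^\top C_{t-1}+a_t^\top a_t=C_t^\top C_t+S_t^\top S_t+\Delta_t$ with $\Delta_t$ flat;
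\item[\textup{(P2)}] $C_t$ has at most $2\ell$ rows, and $\|C_t\|_2^2<\theta$;
\item[\textup{(P3)}] $S_t$ has at most $2\|S_t\|_F^2/\theta$ rows.
\end{itemize}
\end{lem}

\header{Query algorithm.} A query returns $B_W=\Shrink([S_{s+1};\dots;S_T;C_T])$, formed from the queue and the residual. One may instead run FD on these rows, as \dsfd does. The next lemma covers both.

\begin{lem}\label{lem:window}
Suppose that a sketch starts empty and satisfies \textup{(P1)--(P3)}, and let $F=\|A_W\|_F^2$. Then $S_{s+1},\dots,S_T$ have at most $2F/\theta+4k$ rows in total, and
\[
\err(A_W,B_W)\le\eps F+2\|C_s\|_2^2 .
\]
\end{lem}

\subsection{Analysis}

The two lemmas give Theorem~3.1 of~\cite{yin24}, with the constant $3$ in place of $4$ and without randomness.

\begin{theorem}\label{thm:main}
Let every row have unit norm, and set $\theta=\eps N$ and $\ell=\min(\lceil1/\eps\rceil,d)$. At every time, \pfd returns a matrix $B_W$ with at most $\ell$ rows such that
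\[
\|A_W^\top A_W-B_W^\top B_W\|_2\le3\eps N .
\]
It is deterministic, uses $O(d/\eps)$ space, and takes $O(d\ell)$ amortized time per update. The same error and space bounds hold for \dsfd, with update time $O(d\ell^2)$, and for \fastdsfd, with amortized update time $O(d\ell+\ell^3)$.
\end{theorem}

The lemmas and the theorem are proved in Appendices~\ref{app:step}--\ref{app:main}.

\section{Sequence-based Model}\label{sec:seq}

\subsection{High-Level Ideas}

When row masses vary, the right threshold is about $\eps\|A_W\|_F^2$, which is not known in advance. Following~\cite{lee06,yin24}, we try a geometric sequence of thresholds in parallel. Since Lemma~\ref{lem:window} holds for windows of any mass, the levels need no restart schedule.

\subsection{Algorithm Description}

For $j=0,\dots,L=\lceil\log_2R\rceil$, level $j$ runs \pfd with threshold $\theta_j=2^j\eps N$. Whenever its queue exceeds $8k$ rows, it drops the oldest rows until $8k$ remain, and it remembers the timestamp of the last row dropped. A level is \emph{complete} if it has dropped no row whose timestamp lies in the current window. The lowest complete level answers the query.

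\subsection{Analysis}

\begin{theorem}\label{thm:seq}
In the sequence-based model, this algorithm satisfies $\err(A_W,B_W)\le3\eps\|A_W\|_F^2$. It uses $O(\frac d\eps\log 2R)$ space and $O(d\ell\log 2R)$ amortized time per update.
\end{theorem}

The proof is in Appendix~\ref{app:levels}. For the error $\beta\eps\|A_W\|_F^2$ in~\cite{yin24}, with a constant $\beta<3$, replace $\eps$ by $\beta\eps/3$.

\section{Time-based Model}

A window with idle steps may have very little mass, so the thresholds must start lower. We run the algorithm of Section~\ref{sec:seq} with $\theta_j=2^j$ and $L=\lceil\log_2\max(1,\eps NR)\rceil$.

\begin{corollary}\label{cor:time}
In the time-based model, this algorithm satisfies $\err(A_W,B_W)\le3\eps\|A_W\|_F^2$. It uses $O(\frac d\eps\log(2+\eps NR))$ space and $O(d\ell\log(2+\eps NR))$ amortized time per update.
\end{corollary}

The proof, also in Appendix~\ref{app:levels}, needs only that the window is a suffix of the stream with mass at most $NR$. Under that bound, several rows may share a timestamp.

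\section{Space Lower Bound}

As in~\cite{datar02,yin24}, we fill the window with blocks of geometrically decreasing mass and let them expire one by one. If the ratio between masses is $1+\Theta(\eps)$, each block can consist of a single repeated row. The lower bounds count bits while the upper bounds count words, as they do in~\cite{yin24}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. A deterministic algorithm that guarantees $\err(A_W,B_W)\le\frac\eps3\|A_W\|_F^2$ needs $\Omega(d\min\{N,\frac1\eps\log(1+R)\})$ bits in the sequence-based model, and $\Omega(d\min\{N,\frac1\eps\log(1+\eps NR)\})$ bits in the time-based model.
\end{theorem}

\begin{proof}
Fix a set $U$ of $2^{\Omega(d)}$ unit rows whose pairwise inner products lie in $[-\frac12,\frac12]$. Two random vectors in $\{\pm d^{-1/2}\}^d$ violate this condition with probability at most $2e^{-d/8}$, by Hoeffding's inequality, so a union bound gives $\lfloor e^{d/16}\rfloor$ such rows. For small $d$, take two coordinate vectors. Distinct $x,x'\in U$ satisfy $\|x^\top x-x'^\top x'\|_2\ge\frac34$, as one sees by evaluating the quadratic form at $x$.

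Put $F_0=\max(N,1/\eps)$ in the sequence-based model and $F_0=1/\eps$ in the time-based model. Define $m_i=\lfloor8\eps F_{i-1}\rfloor+1$ and $F_i=F_{i-1}+m_i$. Then
\[
m_i>\tfrac89\eps F_i,\qquad F_i\le(1+9\eps)F_{i-1}.
\]
Let $n\ge0$ be the largest integer with $n\le N/2$ and $F_n-F_0\le NR/2$. Given $x_1,\dots,x_n\in U$, let block $i$ consist of $\lceil m_i/R\rceil$ equal multiples of $x_i$ with total mass $m_i$. Each row has mass in $[1,R]$ because $m_i$ is an integer, and there are at most $n+N/2\le N$ rows in all. The stream consists of blocks $n,\dots,1$ followed by filler: a fixed unit row in the sequence-based model, and the zero row in the time-based model.

Take two such streams, and let $i$ be the least index at which they differ. Consider the window of $N$ rows that begins with block $i$. In both streams it has mass at most $F_i$, and the two covariance matrices differ in norm by at least $\frac34m_i>\frac{2\eps}3F_i$. No answer is valid for both. The streams agree after block $1$, so the memory states at the end of that block must differ. This requires $\Omega(dn)$ bits. The streams made of $N$ copies of one $x\in U$ must likewise be distinguished, so $\Omega(d(n+1))$ bits are needed even if $n=0$.

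By maximality, $n+1>N/2$ or $(1+9\eps)^{n+1}>1+NR/(2F_0)$. Hence
\[
n+1\ge\min\Bigl\{\frac N2,\ \frac1{9\eps}\ln\Bigl(1+\frac{NR}{2F_0}\Bigr)\Bigr\}.
\]
If $N<1/\eps$, the right side is $\Omega(N)$. Otherwise, substituting $F_0$ gives the two bounds.
\end{proof}

The lower bounds of~\cite{yin24} assume $N\ge\frac1{2\eps}\log\frac R\eps$ and $N\ge\frac1{2\eps}\log\frac R2$, respectively. These imply $\frac1\eps\log R=O(N)$ and $\frac1\eps\log\eps NR=O(N)$. Theorem~\ref{thm:lower} therefore gives the bounds $\Omega(\frac d\eps\log R)$ and $\Omega(\frac d\eps\log\eps NR)$ stated there.

\section{Conclusion}

A snapshot needs only to be removed exactly and to carry enough mass. One Schur complement supplies such a snapshot, and one trace then bounds both error and space. A window of unit rows can thus be sketched deterministically in the space and amortized time of ordinary FD. Our results assume exact arithmetic. The matrix $H$ can be ill-conditioned near the threshold, and we have not studied the algorithm in floating point.

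\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
We use induction on $t$. Write $C=C_{t-1}$ and $a=a_t$. By (P2), or because $C$ is empty, $K=\theta I-CC^\top$ is positive definite, so $H=K^{-1}$ exists.

If $p>0$, then~\eqref{eq:schur} with $z=-Ca^\top$ and $c=\theta-\|a\|^2$ gives $\theta I-[C;a][C;a]^\top\succ0$. So $\|[C;a]\|_2^2<\theta$, and nothing is lost or dumped.

If $p\le0$, then by~\eqref{eq:pyth} nothing is lost and the norm of the residual does not grow. Since $y^\top Ky=aC^\top y$, expanding the square gives $p=\theta(\|y\|^2+1)-\|y^\top C+a\|^2$. As $y^\top C=\|y\|\,b$, the Cauchy--Schwarz inequality yields
\[
\theta(\|y\|^2+1)\le\bigl\|\,\|y\|\,b+a\,\bigr\|^2\le(\|y\|^2+1)(\|b\|^2+\|a\|^2).
\]
So the two dumped rows have total mass at least $\theta$, which is (P3).

In either case, a final shrink has a flat loss, leaves at most $\ell$ rows, and does not increase the norm (Section~\ref{sec:fd}). This proves (P1) and (P2).

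A shrink and a fresh inversion cost $O(d\ell^2)$, and they occur at most once in $\ell$ updates. Every other change has the form $C'=C+fg$ for a column $f$ and a row $g$. (For an append, first pad $C$ with a zero row and $H$ with a diagonal entry $1/\theta$.) Then $C'C'^\top=CC^\top+XY^\top$ for the two-column matrices $X=[f,\ Cg^\top]$ and $Y=[C'g^\top,\ f]$. By~\eqref{eq:woodbury}, such an update takes a constant number of matrix--vector and outer products, which cost $O(d\ell+\ell^2)=O(d\ell)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

\begin{proof}
Summing (P1) over the window gives
\[
A_W^\top A_W+C_s^\top C_s
=C_T^\top C_T+\sum_{s<t\le T}S_t^\top S_t+\sum_{s<t\le T}\Delta_t
=B_W^\top B_W+\Delta,
\]
where $\Delta$ is the sum of the $\Delta_t$ and the loss of the query, and so is flat. Every term is positive semidefinite. By (P2), the common trace is at most $F+2k\|C_s\|_2^2\le F+2k\theta$.

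This trace bounds the total mass of the snapshots, so by (P3) they have at most $2F/\theta+4k$ rows. It also bounds $\tr\Delta$, so~\eqref{eq:flat} gives $\|\Delta\|_2\le\eps F+2\|C_s\|_2^2$. Finally, $A_W^\top A_W-B_W^\top B_W=\Delta-C_s^\top C_s$ is a difference of positive semidefinite matrices, so its norm is at most $\max(\|\Delta\|_2,\|C_s\|_2^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Here $F\le N$ and $\theta=\eps N$. By Lemmas~\ref{lem:step} and~\ref{lem:window}, the error is at most $3\eps N$, the queue holds at most $2/\eps+4k\le6k$ rows, and the amortized update time is $O(d\ell)$. The queue, $C$ and $H$ take $O(dk)=O(d/\eps)$ words. This proves the claims for \pfd.

\dsfd and \fastdsfd each run two copies of the following process. Append the new row. Shrink, at every step in \dsfd and at $2\ell$ rows in \fastdsfd. Then move every singular component $\sigma_iv_i$ with $\sigma_i^2\ge\theta$ to the queue. Properties (P1)--(P3) hold by construction. Lemma~\ref{lem:window}, with time counted from the start of each copy, bounds both queues. It also bounds the error, because the copy that answers a query has seen the whole window.

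\dsfd computes one SVD per copy and update, in $O(d\ell^2)$ time. Between shrinks, \fastdsfd obtains the $\sigma_i$ and the left singular vectors $u_i$ from $CC^\top$ in $O(\ell^3)$ time. Forming a dumped row $u_i^\top C$ and updating $C$ and $CC^\top$ cost $O(d\ell)$ per dump or append. Each dump lowers the rank of $C$, so there are no more dumps than appends.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq} and Corollary~\ref{cor:time}}\label{app:levels}

\begin{proof}
Each of the $L+1$ levels takes $O(d/\eps)$ space and $O(d\ell)$ amortized time. Dropping rows from a queue changes neither the residual nor later snapshots. So Lemma~\ref{lem:window} bounds the number of rows that any level produces in the window, and it bounds the error of any complete level. An incomplete level has produced more than $8k$ rows in the window.

Let $F=\|A_W\|_F^2\le NR$. Since $\theta_L\ge\eps F$, level $L$ produces at most $6k$ rows in the window and is complete. Let $j$ be the lowest complete level. By Lemma~\ref{lem:window}, it suffices to show that its residual satisfies $\|C_s\|_2^2\le\eps F$.

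If $j>0$, then level $j-1$ is incomplete, so $8k<4F/\theta_j+4k$. Hence $\|C_s\|_2^2<\theta_j<F/k\le\eps F$.

If $j=0$ in the sequence-based model, then either $s=0$ and $C_s$ is empty, or $F\ge N$ and $\|C_s\|_2^2<\theta_0\le\eps F$. If $j=0$ in the time-based model, then $\theta_0=1$ and no nonzero row fits below the threshold, so $C_s=0$.
\end{proof}

\end{document}
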